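\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CW}{C_{\mathsf{W}}}
\newcommand{\eb}{\bar{\epsilon}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the R\'enyi Common Information Formula
for Doubly Symmetric Binary Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu completed the determination of the R\'enyi common information of the
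doubly symmetric binary source (DSBS) for orders in $[0,\infty]$. He also
showed that for negative orders it equals Wyner's common information,
provided that the crossover probability $\epsilon$ satisfies a certain
condition. This note gives a short proof of both statements, starting from
the operational definition and quoting no coding theorem. For orders above
one, the converse is an induction on the blocklength whose step is the
reverse Cauchy--Schwarz inequality for a $2\times2$ matrix. The codes for
positive and negative orders come from the same Chernoff bound. For negative
orders we prove the equality for $\epsilon\in[\epsilon_0,1/2]$, where
$\epsilon_0\approx0.0551$ is the unique root in $(0,1/2)$ of an explicit
equation. This range contains every $\epsilon$ that satisfies Yu's condition.
\end{abstract}

\section{Introduction}

Two terminals that share a random index, and cannot communicate, wish to
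produce a pair of correlated sequences. Wyner \cite{Wyner} found the least
rate of the index when the error is measured by normalized relative entropy,
and computed it for the doubly symmetric binary source (DSBS). Yu and Tan
\cite{YT18,YT20c} measured the error by the R\'enyi divergence of order
$\alpha$ and called the resulting rate the R\'enyi common information. They
showed that it equals Wyner's rate for $\alpha\in(0,1]$. In \cite{YT20e} they
identified the order $\infty$ with the exact common information of Kumar, Li,
and El Gamal \cite{KLE}, and evaluated it for the DSBS. A single-letter
formula at order $\infty$ for all finite sources was recently found by Yu
\cite{Yu26}.

For the DSBS and finite orders above one, a formula was conjectured in
\cite{YT20c} and proved by Yu \cite{Yu24}, who also treated negative orders
under a condition on the crossover probability. We know of no other proof of
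these two results. For $\alpha>1$, the argument in \cite{Yu24} starts from
general single-letter bounds. It evaluates the lower one through a lemma on
splitting of entropy, which is proved by locating all stationary points of a
function of two variables. For $\alpha<0$, it establishes a general coding
theorem, reduces the resulting max--min problem to symmetric sources, and
inserts the formula for the relaxed Wyner's common information, which rests
on the mutual information region found in \cite{Yu22}.

\subsection{Our Contributions}

We reprove the main theorem of \cite{Yu24} (Theorem 2 there) without any of
these ingredients. For $\alpha>1$, the identity \eqref{eq:rcs} below takes
the place of the splitting lemma. It separates the two terminals at every
coordinate, so that a short induction also replaces the single-letter lower
bound. A single sampling lemma supplies the codes for $\alpha>1$ and for
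$\alpha<0$. Apart from basic properties of the R\'enyi divergence, we use only
textbook inequalities.

For negative orders, the hypothesis in \cite{Yu24} is a continuum of
inequalities, checked numerically to hold for $\epsilon\ge0.0551\ldots$. We
need just one of them, and we prove that it holds exactly when $\epsilon$ is
at least a threshold $\epsilon_0$. We do not determine the negative orders for
$0<\epsilon<\epsilon_0$, and we do not reprove the bounds of \cite{Yu24} for
general sources.

\subsection{Notations}

Logarithms are natural; rates in bits are obtained on dividing by $\log2$. We
write $H$, $I$, and $D$ for entropy, mutual information, and relative
entropy, $H(a)$ for the binary entropy function, and $\eb=1-\epsilon$. Binary
symbols take values in $\{\pm1\}$. Bold letters are vectors in $\{\pm1\}^n$,
$\bx\bw$ is the coordinatewise product, and $\ip{\bx}{\by}=\sum_ix_iy_i$. A
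symbol of mean $u$ has entropy $h(u):=H(\frac{1-u}{2})$. We also set
\begin{equation}
\phi(u):=\log2-h(u)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)},\qquad
\psi(u):=-\tfrac12\log(1-u^2),\label{eq:phi}
\end{equation}
so that $\phi'(u)=\artanh u$ and $\phi(u)=u\artanh u-\psi(u)$.

The R\'enyi divergence is
$D_\alpha(P\|Q):=\frac1{\alpha-1}\log\sum P^\alpha Q^{1-\alpha}$, extended by
limits to $\alpha\in\{0,1,\pm\infty\}$. Thus $D_1=D$,
$D_0(P\|Q)=-\log Q(P>0)$, and
$D_{-\infty}(P\|Q)=-D_\infty(Q\|P)=\log\min P/Q$. We use the following facts
from \cite{EH}. The divergence is nondecreasing in
$\alpha\in[-\infty,\infty]$, nonnegative for $\alpha\ge0$, and nonpositive
for $\alpha<0$. For $\alpha\ne0,1$,
\begin{equation}
D_\alpha(P\|Q)=\tfrac{\alpha}{1-\alpha}D_{1-\alpha}(Q\|P).\label{eq:skew}
\end{equation}

\subsection{Problem Formulation}

The DSBS with crossover probability $\epsilon\in[0,1/2]$ is the distribution
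$\pi(x,y)=\frac14(1+(1-2\epsilon)xy)$, and $\pi^n$ is its $n$-fold product. A
code of rate $R\ge0$ and blocklength $n$ consists of
$N=\lceil e^{nR}\rceil$ pairs $(\mu_j,\nu_j)$ of distributions on
$\{\pm1\}^n$. The terminals see a uniform index $M\in\{1,\dots,N\}$ and
independently draw $\bX\sim\mu_M$ and $\bY\sim\nu_M$. Their output has
distribution
\[
P(\bx,\by)=\frac1N\sum_{j=1}^N\mu_j(\bx)\nu_j(\by).
\]
The R\'enyi common information $T_\alpha$ is the infimum of the rates at
which some sequence of codes has $D_\alpha(P\|\pi^n)\to0$. Its normalized
version $\widetilde T_\alpha$ requires only $D_\alpha(P\|\pi^n)=o(n)$. Hence
$\widetilde T_\alpha\le T_\alpha$, and both are nondecreasing in
$\alpha\in[0,\infty]$.

\section{Main Results}

Let $a:=\frac{1-\sqrt{1-2\epsilon}}2$ and $b:=a^2/\eb$. Wyner's value for the
DSBS is
\[
\CW:=\log2+H(\epsilon)-2H(a).
\]
Define $\Gamma_0:=0$ and $\Gamma_\alpha:=\CW$ for $\alpha\in(0,1]$. For
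$s\in(0,\infty)$, define
\begin{align*}
\Gamma_{1+s}&:=\log2-(1+2p^*-2a)\log\eb-(2a-2p^*)\log\epsilon\\
&\qquad-\frac{2(1+s)}sH(a)+\frac1sH(p^*,a-p^*,a-p^*,1+p^*-2a),\\
\Gamma_\infty&:=\log2-(1-2a)\log\eb-2a\log\epsilon-2H(a),
\end{align*}
where
\[
\kappa:=\Big(\frac{\eb}{\epsilon}\Big)^{2s},\qquad
p^*:=\frac{\sqrt{\kappa^2(1-2a)^2+4\kappa a(1-a)}-1}{2(\kappa-1)}
-\frac{1-2a}2.
\]
At $\epsilon=0$ and $\epsilon=1/2$ these two expressions are read as their
limits, $\log2$ and $0$ respectively.

For $\epsilon\in(0,1/2)$, the hypothesis used in \cite{Yu24} for negative
orders is the following.

\textbf{Condition 1:} For every $v\in[0,(1-2\epsilon)/\eb^2]$,
\[
\omega(\epsilon,v):=\log^3(1-v)
+\frac{dv^2}{1-v}\bigg(\frac{\eb^2v}{(1-2\epsilon)^2}-1\bigg)\le0,
\qquad
d:=\frac{4(\log2-H(b))^2\eb^3}{1-2\epsilon}\log\frac{\eb}{\epsilon}.
\]
This condition is the same in bits, since a change of base multiplies
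$\omega$ by a positive constant. We work with the single inequality
\begin{equation}
\log2-H(b)\le\sqrt{\frac{\epsilon}{\eb}}\,\log\frac{\eb}{\epsilon}.
\label{eq:cond}
\end{equation}

\begin{prop}[The Threshold]\label{prop:thr}
Equality holds in \eqref{eq:cond} at exactly one point
$\epsilon_0\in(0,1/2)$. For $\epsilon\in(0,1/2)$, inequality \eqref{eq:cond}
holds if and only if $\epsilon\ge\epsilon_0$, and it is implied by
Condition~1.
\end{prop}

The proof is in Appendix~\ref{app:thr}. Numerically
$\epsilon_0\approx0.0551$, but this value is not used in any proof.

\begin{thm}[R\'enyi Common Information for the DSBS]\label{thm:main}
Let $\epsilon\in[0,1/2]$.
\begin{enumerate}
\item For every $\alpha\in[0,\infty]$, we have
$\widetilde T_\alpha=T_\alpha=\Gamma_\alpha$.
\item If $\epsilon\ge\epsilon_0$, and in particular if $\epsilon$ satisfies
Condition~1, then $\widetilde T_\alpha=T_\alpha=\CW$ for every
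$\alpha\in[-\infty,0)$.
\end{enumerate}
\end{thm}

The orders in $[0,1]\cup\{\infty\}$ are due to \cite{Wyner,YT18,YT20c,YT20e}.
The other orders are due to \cite{Yu24}, the negative ones under Condition~1.
Section~\ref{sec:proof} proves all cases.

\section{Discussion}

Several steps of our proof are borrowed. The truncated code in
Section~\ref{sec:ub}, and the first step of the converse in
Section~\ref{sec:lb}, are those of Yu and Tan \cite{YT20c,YT20e}.
Lemma~\ref{lem:sample} is the usual Chernoff-and-union-bound form of soft
covering; see \cite{Cuff}. Section~\ref{sec:low} combines Wyner's computation
\cite{Wyner} with a change of measure in the style of \cite{TW}. The idea of
adding a few codewords to serve atypical pairs is from \cite{Yu24}. So are the
convexity behind Lemma~\ref{lem:tangent} and the inequality $G\ge0$ behind
Lemma~\ref{lem:G}, which we prove differently.

The main new step is Lemma~\ref{lem:main}. The matrix
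$(e^{-\lambda xy})_{x,y=\pm1}$ has negative determinant for $\lambda>0$, so
its bilinear form obeys the Cauchy--Schwarz inequality in reverse on
nonnegative vectors. This is a case of Acz\'el's inequality \cite{Aczel}. It
bounds a term involving both terminals by two terms involving one terminal
each. For positive definite kernels, an analogous comparison is the
positivity of the Sinkhorn divergence \cite{Feydy}.

Lemma 2 of \cite{Yu24} asserts that a rescaled version of our function
$\Lambda$ is both convex and nondecreasing in $u^2$. Monotonicity fails near
the origin for large $s$, since \eqref{eq:slope} gives
$\Lambda'(u)/u\to s-\frac12(\sqrt\kappa-1)$ as $u\downarrow0$. This does not
affect the theorem. Only the slope at $u=1-2a$ matters, and we check that it
is positive.

Finally, $\epsilon_0$ is the exact limit of Lemma~\ref{lem:G}: by
\eqref{eq:G2}, $G''(\eb)<0$ when $0<\epsilon<\epsilon_0$. The phase
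transition conjectured in \cite{Yu24} concerns that range and is not
addressed here.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The uniform distribution is generated at rate zero. It has $D_0=0$, and it
equals $\pi^n$ when $\epsilon=1/2$. This settles $\alpha=0$ and
$\epsilon=1/2$. When $\epsilon=0$, the code $\bX=\bY=M$ of rate $\log2$ is
exact, and Section~\ref{sec:low} gives the matching lower bound. Outside that
section we assume $0<\epsilon<1/2$.

\subsection{Preliminaries}

Put
\[
\theta:=1-2a,\qquad\rho:=\theta^2=1-2\epsilon,\qquad
\beta:=\artanh\rho=\tfrac12\log(\eb/\epsilon),
\]
and let $q_m(\bu):=\prod_i\frac{1+mu_i}2$ for $|m|<1$. The entropy of $\pi$
is $\CW+2h(\theta)$, so
\begin{align}
\log\pi^n(\bx,\by)&=-n(\CW+2h(\theta))+\beta(\ip{\bx}{\by}-n\rho),
\label{eq:pi}\\
\log q_m(\bu)&=-nh(m)+\Big(\sum\nolimits_iu_i-nm\Big)\artanh m.\label{eq:q}
\end{align}
Throughout, $\bW$ is uniform on $\{\pm1\}^n$. Wyner's decomposition reads
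$\pi^n(\bx,\by)=\E[q_\theta(\bx\bW)q_\theta(\by\bW)]$. For any distribution
$Q$ of $(\bX,\bY)$, Pinsker's inequality in each coordinate and the bound
$\sum_iD(Q_{X_iY_i}\|\pi)\le D(Q\|\pi^n)$ give
\begin{equation}
\big|\E_Q\ip{\bX}{\bY}-n\rho\big|\le\sqrt{2nD(Q\|\pi^n)}.\label{eq:pinsker}
\end{equation}

We next rewrite $\Gamma_{1+s}$. Fix $s\in(0,\infty)$ and let
$\lambda:=s\beta$. For $u\in[-1,1]$ and $f,g:\{\pm1\}\to[0,\infty)$, define
\[
F(u):=\max_{Q:\ \E_QX=\E_QY=u}\big\{-\lambda\E_Q[XY]-I_Q(X;Y)\big\},\qquad
K(f,g):=\sum_{x,y=\pm1}f(x)g(y)e^{-\lambda xy}.
\]
Gibbs' inequality says that
$\log K(f,f)\ge H(Q)+\E_Q\log[f(X)f(Y)e^{-\lambda XY}]$ for every $Q$ on
$\{\pm1\}^2$. Hence, if $X$ has mean $u$,
\begin{equation}
\log K(f,f)\ge2\,\E\log f(X)+2h(u)+F(u).\label{eq:gibbs}
\end{equation}
For $f_\xi(x):=e^{\xi x}$, Gibbs' inequality is tight at
$Q_\xi(x,y)\propto e^{\xi(x+y)-\lambda xy}$. With $\gamma:=\tanh\lambda$ and
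$\tau:=\tanh\xi$, both marginals of $Q_\xi$ are proportional to
$(1+\tau x)(1-\gamma\tau x)$. Their mean is therefore
\begin{equation}
u=\frac{(1-\gamma)\tau}{1-\gamma\tau^2},\qquad\text{that is,}\qquad
\artanh u=\xi-\artanh(\gamma\tau).\label{eq:u}
\end{equation}
This defines a smooth increasing bijection $u\mapsto\xi(u)$ from $(-1,1)$ to
$\mathbb R$. It follows that $Q_{\xi(u)}$ attains $F(u)$, and that
\begin{equation}
F(u)+2h(u)=\min_\xi\big\{\log K(f_\xi,f_\xi)-2\xi u\big\},
\quad\text{with the minimum at }\xi(u).\label{eq:dual}
\end{equation}

The masses of $Q_{\xi(\theta)}$ have the form $(p,a-p,a-p,1+p-2a)$, and its
cross ratio is $e^{4\lambda}=\kappa$. So $(a-p)^2=\kappa p(1+p-2a)$, whose
only positive root is $p^*$. The first three terms of $\Gamma_{1+s}$ add up
to $-\E\log\pi(X,Y)$ under this coupling. Those of $\Gamma_\infty$ correspond
to $p=0$, where $\E[XY]$ takes its least value $2\theta-1$. By \eqref{eq:pi},
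\begin{equation}
\Gamma_{1+s}=\CW+\beta\rho+\frac{F(\theta)}s,\qquad
\Gamma_\infty=\CW+\beta(1-\theta)^2.\label{eq:Gamma}
\end{equation}
In other words, $\Gamma_{1+s}-\CW$ is the maximum of
$-\beta\operatorname{Cov}_Q(X,Y)-I_Q(X;Y)/s$ over $Q$ with both means
$\theta$. Since $|\operatorname{Cov}_Q(X,Y)|\le\sqrt{2I_Q(X;Y)}$ and
$I_Q(X;Y)\le\log2$, we obtain
\begin{equation}
\Gamma_\infty-\frac{\log2}s\le\Gamma_{1+s}\le\CW+\frac{s\beta^2}2.
\label{eq:limits}
\end{equation}

Both of our codes come from the following lemma, proved in
Appendix~\ref{app:sample}.

\begin{lem}[Sampling]\label{lem:sample}
Let $J$ be a random element of a finite set. For each $(\bx,\by)$, let
$Z(\cdot\,;\bx,\by)$ be a function on that set with values in
$[0,B(\bx,\by)]$, where $B(\bx,\by)>0$. For every $N\ge1$ there are
$j_1,\dots,j_N$ such that, for all $(\bx,\by)$,
\[
\bigg|\frac1N\sum_{k=1}^NZ(j_k;\bx,\by)-\E Z(J;\bx,\by)\bigg|
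\le\frac{\E Z(J;\bx,\by)}n+\frac{3n^2B(\bx,\by)}N.
\]
\end{lem}

All asymptotic estimates below are uniform in $(\bx,\by)$.

\subsection{Upper Bound for $\alpha\in(0,\infty]$}\label{sec:ub}

Let $\mu$ be $q_\theta$ conditioned on
$\mathcal A:=\{\bu:|\sum_iu_i-n\theta|\le n^{2/3}\}$. Chebyshev's inequality
and \eqref{eq:q} give $\mu\le(1+o(1))q_\theta$ and
$\mu\le e^{-nh(\theta)+o(n)}$. Apply Lemma~\ref{lem:sample} with $J=\bW$ and
$Z=\mu(\bx\bW)\mu(\by\bW)/\pi^n(\bx,\by)$. Here $\E Z\le1+o(1)$ by Wyner's
decomposition, and \eqref{eq:pi} provides the bound $B$. We obtain
$\bw_1,\dots,\bw_N$ such that the code $\bX=\bw_M\bU$, $\bY=\bw_M\bV$, with
independent $\bU,\bV\sim\mu$, satisfies
\begin{equation}
\frac{P(\bx,\by)}{\pi^n(\bx,\by)}\le1+o(1)+\Delta(\bx,\by),\qquad
\Delta(\bx,\by):=e^{n(\CW+\beta\rho-R)-\beta\ip{\bx}{\by}+o(n)}.
\label{eq:ratio}
\end{equation}
Whatever the codewords are, $\ip{\bX}{\bY}=\ip{\bU}{\bV}$.

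Let $\alpha=\infty$ and $R>\Gamma_\infty$. From $U_iV_i\ge U_i+V_i-1$ we get
$\ip{\bU}{\bV}\ge n(2\theta-1)-o(n)$. So
$\Delta\le e^{n(\Gamma_\infty-R)+o(n)}$ on the support of $P$, and
$D_\infty(P\|\pi^n)\to0$.

Let $\alpha=1+s\in(1,\infty)$ and $R>\Gamma_\alpha$. With $\xi=\xi(\theta)$,
the definition of $\mathcal A$ and \eqref{eq:dual} give
\[
\E e^{-\lambda\ip{\bU}{\bV}}
\le e^{-2nh(\theta)+o(n)}\sum_{\bu,\bv\in\mathcal A}e^{-\lambda\ip{\bu}{\bv}}
\le e^{-2nh(\theta)-2n\xi\theta+o(n)}K(f_\xi,f_\xi)^n
=e^{nF(\theta)+o(n)}.
\]
Thus $\E_P\Delta^s\le e^{sn(\Gamma_\alpha-R)+o(n)}$ by \eqref{eq:Gamma}. For
$p,q\ge0$ we have $p+q\le\max\{(1+\frac1n)p,(1+n)q\}$, so \eqref{eq:ratio}
yields
\[
e^{sD_\alpha(P\|\pi^n)}=\E_P(P/\pi^n)^s\le1+o(1)+(1+n)^s\,\E_P\Delta^s=1+o(1).
\]
Hence $T_\alpha\le\Gamma_\alpha$ for $\alpha\in(1,\infty]$. Letting
$s\downarrow0$ in \eqref{eq:limits} gives $T_\alpha\le\CW$ for
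$\alpha\in(0,1]$.

\subsection{Lower Bound for $\alpha\in(1,\infty]$}\label{sec:lb}

Let $\alpha=1+s\in(1,\infty)$ and $\Lambda(u):=\frac12F(u)-sh(u)$. We need
one fact about this function, proved in Appendix~\ref{app:tangent}.

\begin{lem}\label{lem:tangent}
There is $\ell>0$ such that $\Lambda(u)\ge\Lambda(\theta)+\ell(u^2-\rho)$ for
all $u\in[-1,1]$.
\end{lem}

For a distribution $\mu$ on $\{\pm1\}^n$ with mean vector
$\hat\mu\in\mathbb R^n$, put
$A(\mu):=n(\Lambda(\theta)-\ell\rho)+\ell\|\hat\mu\|_2^2$.

\begin{lem}[Separation of the Terminals]\label{lem:main}
For all distributions $\mu,\nu$ on $\{\pm1\}^n$,
\[
\sum_{\bx,\by}\mu(\bx)^\alpha\nu(\by)^\alpha e^{-\lambda\ip{\bx}{\by}}
\ge e^{A(\mu)+A(\nu)}.
\]
\end{lem}

\begin{IEEEproof}
We use induction on $n$. For $n=0$ both sides equal $1$. Let $\mu_1$ be the
law of the first coordinate under $\mu$, and let $u$ be its mean. Let $\mu^x$
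be the law of the other coordinates given that the first is $x$, chosen
arbitrarily if $\mu_1(x)=0$. Put $f(x):=\mu_1(x)^\alpha e^{A(\mu^x)}$, and
define $g$ from $\nu$ in the same way. By the induction hypothesis, the sum
is at least $K(f,g)$. Taking determinants of $2\times2$ matrices gives
\begin{equation}
K(f,g)^2-K(f,f)K(g,g)=(e^{2\lambda}-e^{-2\lambda})
\big(f(1)g(-1)-f(-1)g(1)\big)^2\ge0.\label{eq:rcs}
\end{equation}
It therefore suffices to show that $\frac12\log K(f,f)\ge A(\mu)$, the same
argument applying to $g$. For $X\sim\mu_1$, inequality \eqref{eq:gibbs} gives
\[
\tfrac12\log K(f,f)\ge-\alpha h(u)+\E A(\mu^X)+h(u)+\tfrac12F(u)
=\Lambda(u)+\E A(\mu^X).
\]
The right side is at least $A(\mu)$, by Lemma~\ref{lem:tangent} and the
convexity of $\|\cdot\|_2^2$.
\end{IEEEproof}

Now take any code. Since $P^\alpha\ge N^{-\alpha}\sum_j(\mu_j\nu_j)^\alpha$,
equation \eqref{eq:pi} and Lemma~\ref{lem:main} give
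\[
e^{sD_\alpha(P\|\pi^n)}\ge N^{-s}e^{sn(\CW+2h(\theta)+\beta\rho)}\,
\E e^{A(\mu_M)+A(\nu_M)}.
\]
We have
$\E[\|\hat\mu_M\|_2^2+\|\hat\nu_M\|_2^2]\ge2\,\E\ip{\hat\mu_M}{\hat\nu_M}
=2\,\E_P\ip{\bX}{\bY}$. By Jensen's inequality and \eqref{eq:Gamma},
\[
D_\alpha(P\|\pi^n)\ge n\Gamma_\alpha-\log N
+\frac{2\ell}s\big(\E_P\ip{\bX}{\bY}-n\rho\big).
\]
If $D_\alpha(P\|\pi^n)=o(n)$, then the last term is $o(n)$ by
\eqref{eq:pinsker} and $D\le D_\alpha$. So $R\ge\Gamma_\alpha$, which proves
$\widetilde T_\alpha\ge\Gamma_\alpha$. Letting $s\to\infty$ in
\eqref{eq:limits} gives $\widetilde T_\infty\ge\Gamma_\infty$.

\subsection{Lower Bound for the Other Nonzero Orders}\label{sec:low}

We show that $\widetilde T_\alpha\ge\CW$ for every $\alpha\ne0$. Here
$\epsilon=0$ is allowed, with \eqref{eq:pi} read on the support of $\pi^n$
and without its last term. For $\alpha<0$, monotonicity and \eqref{eq:skew}
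show that $|D_\alpha(P\|\pi^n)|$ is at least a positive constant times
$D_{1/2}(\pi^n\|P)=D_{1/2}(P\|\pi^n)$. It is thus enough to treat
$\alpha\in(0,1)$.

Suppose that $D_\alpha(P\|\pi^n)=o(n)$, and let
$Q\propto P^\alpha(\pi^n)^{1-\alpha}$. Then
\[
\alpha D(Q\|P)+(1-\alpha)D(Q\|\pi^n)=(1-\alpha)D_\alpha(P\|\pi^n)=o(n).
\]
Adjoin $M$ to $Q$ through $P_{M|\bX\bY}$, and compute all quantities under
this joint law. By \eqref{eq:pinsker} and \eqref{eq:pi},
\[
\E\ip{\bX}{\bY}=n\rho+o(n),\qquad H(\bX\bY)=n(\CW+2h(\theta))+o(n).
\]
Let $S_i:=(M,X^{i-1},Y^{i-1})$, $u_i:=\E[X_i|S_i]$, and $v_i:=\E[Y_i|S_i]$.
Because $P_{\bX\bY|M}$ is a product,
\[
\sum_iI(X_i;Y_i|S_i)\le I(\bX;\bY|M)\le D(Q_{M\bX\bY}\|P_{M\bX\bY})
=D(Q\|P)=o(n).
\]
Pinsker's inequality now gives
$\sum_i\E\frac{u_i^2+v_i^2}2\ge\sum_i\E[u_iv_i]=n\rho+o(n)$. By
\eqref{eq:phi}, $h(u)$ is a continuous, concave, decreasing function of
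$u^2$. Hence
\[
H(\bX\bY|M)\le\sum_i\E[h(u_i)+h(v_i)]\le2nh(\theta)+o(n),
\]
and $\log N\ge I(\bX\bY;M)\ge n\CW-o(n)$. This completes the proof of
Statement 1 and gives the lower bound in Statement 2.

\subsection{Upper Bound for $\alpha\in[-\infty,0)$}

Let $\epsilon\in[\epsilon_0,1/2)$ and $R>\CW$. Since
$0\ge D_\alpha(P\|\pi^n)\ge\log\min P/\pi^n$, it suffices to find codes with
$P\ge(1-o(1))\pi^n$ everywhere.

Put $c:=1-2b=\theta/\eb=2\theta/(1+\theta^2)$. In Wyner's one-letter
decomposition, $W$ has conditional mean $cX$ if $X=Y$ and $0$ otherwise.
Computing $I(XY;W)$ in two ways gives $\CW=\eb\phi(c)$. For $z\in[\eb,1]$ we
may therefore define $t(z)\in(0,c]$, $m(z)$, and $G(z)$ by
\[
z\phi(t(z))=\CW,\qquad m(z):=zt(z),\qquad
G(z):=\phi(m(z))-\phi(\theta)-\beta(z-\eb).
\]
The hypothesis on $\epsilon$ enters only through the next lemma, proved in
Appendix~\ref{app:G}.

\begin{lem}\label{lem:G}
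If $\epsilon\in[\epsilon_0,1/2)$, then $G(z)>0$ for all $z\in(\eb,1]$.
\end{lem}

Choose a random bias $m$, independent of $\bW$, as follows. With probability
$1-\frac1n$, let $m=\theta$. Otherwise let $m=m(z)$, with $z$ uniform over
the multiples of $\frac1n$ in $[\eb,1]$. Fix $\delta>0$ with
$R':=\CW+2\delta<R$, and set
\[
L_m(\bw):=\frac{q_m(\bx\bw)q_m(\by\bw)}{\pi^n(\bx,\by)},\qquad
Z:=\min\{L_m(\bW),e^{nR'}\}.
\]
Lemma~\ref{lem:sample} with $J=(m,\bW)$ gives pairs $(m_j,\bw_j)$. The code
with $\mu_j(\bx)=\nu_j(\bx)=q_{m_j}(\bx\bw_j)$ then satisfies
\[
P/\pi^n\ge(1-\tfrac1n)\,\E Z-3n^2e^{n(R'-R)}.
\]
It remains to show that $\E Z\ge1-o(1)$. Fix $(\bx,\by)$, let
$\mathcal S:=\{i:x_i=y_i\}$, and write $|\mathcal S|=nz$.

\emph{Case 1: $z\le\eb+\delta$.} We use the bias $\theta$, for which
$L_\theta(\bw)=\prod_{i\in\mathcal S}(1+cx_iw_i)$. Under the probability
distribution $2^{-n}L_\theta(\bw)$, the variable $\log L_\theta$ is a sum of
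independent bounded terms, with total mean $nz\phi(c)\le n(\CW+\delta)$. By
Chebyshev's inequality, it exceeds $nR'$ with probability $O(1/n)$. Hence
\[
\E Z\ge(1-\tfrac1n)\,
\E\big[L_\theta(\bW)\,1\{L_\theta(\bW)\le e^{nR'}\}\big]=1-O(1/n).
\]

\emph{Case 2: $z>\eb+\delta$.} We use the bias $m(z)$, which has probability
at least $1/(n(n+1))$. By the standard binomial estimate, the event
$\sum_{i\in\mathcal S}x_iW_i\ge nzt(z)$ has probability at least
$e^{-nz\phi(t(z))-o(n)}=e^{-n\CW-o(n)}$. On this event,
$\ip{\bx}{\bW}+\ip{\by}{\bW}\ge2nm(z)$. As $\ip{\bx}{\by}-n\rho=2n(z-\eb)$,
equations \eqref{eq:pi} and \eqref{eq:q} give
$L_{m(z)}(\bW)\ge e^{n(\CW+2G(z))}$. Therefore
\[
\E Z\ge e^{2n\min\{G(z),\,\delta\}-o(n)}.
\]
This tends to infinity uniformly, because $G$ is continuous and positive on
$[\eb+\delta,1]$. The proof of Theorem~\ref{thm:main} is complete.

\appendices

\section{Proof of Proposition~\ref{prop:thr}}\label{app:thr}

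The map $\epsilon\mapsto c=1-2b$ is a decreasing bijection from $(0,1/2)$ to
$(0,1)$, and $1-c^2=(\epsilon/\eb)^2$. So
$\psi(c)=\log(\eb/\epsilon)=2\beta$, and \eqref{eq:cond} says that
$r(c)\le1$, where
\[
r(t):=\phi(t)\,e^{\psi(t)/2}/\psi(t),\qquad t\in(0,1).
\]
Evaluating $\omega$ at the endpoint $v=c^2=(1-2\epsilon)/\eb^2$ gives
\[
\omega(\epsilon,c^2)
=-8\psi(c)^3+8\phi(c)^2\psi(c)\,\frac{\eb}{\epsilon}
=8\psi(c)^3\big(r(c)^2-1\big).
\]
Thus Condition~1 implies \eqref{eq:cond}. For the other assertions we prove
that, for some $t_0\in(0,1)$,
\begin{equation}
r<1\text{ on }(0,t_0),\qquad r(t_0)=1,\qquad r>1\text{ on }(t_0,1).
\label{eq:cross}
\end{equation}

Write $t=\tanh\eta$, so that $e^\psi=\cosh\eta$. We use Lazarevi\'c's
inequality $\eta\le\sinh\eta\,\cosh^{-1/3}\eta$ for $\eta\ge0$ (see
\cite{Mit}). It holds because the right side has derivative
$\frac23\cosh^{2/3}\eta+\frac13\cosh^{-4/3}\eta$, which is at least $1$ by
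the AM--GM inequality. Regarding $\phi$ as a function of
$\psi\in(0,\infty)$, we get
\[
\frac{d\phi}{d\psi}=\frac{\eta}{\sinh\eta\cosh\eta}\le e^{-4\psi/3},
\qquad\text{whence}\qquad
r\le\frac{3(e^{\psi/2}-e^{-5\psi/6})}{4\psi}
=\frac34\int_{-5/6}^{1/2}e^{v\psi}\,dv.
\]
The last expression is convex in $\psi$. It equals $1$ at $\psi=0$ and
$\frac38(e-e^{-5/3})<1$ at $\psi=2$. So $r<1$ for $0<\psi\le2$. For
$\psi\ge2$, both $\phi$ and $e^{\psi/2}/\psi$ are strictly increasing, and
$r\to\infty$. This proves \eqref{eq:cross}.

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

Draw $j_1,\dots,j_N$ as independent copies of $J$. Fix $(\bx,\by)$ and
$t=\pm\frac1n$, and put $V_k:=Z(j_k;\bx,\by)/B(\bx,\by)\in[0,1]$. Since
$e^{tV_k}\le1+(t+t^2)V_k$, we have
$\E e^{t\sum_kV_k}\le e^{N(t+t^2)\E V_1}$. By Markov's inequality,
\[
t\sum_k(V_k-\E V_1)\le t^2N\,\E V_1+3n
\]
fails with probability at most $e^{-3n}$. As $2\cdot4^ne^{-3n}<1$, some
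outcome satisfies it for both signs of $t$ and all $(\bx,\by)$. Multiplying
by $nB(\bx,\by)/N$ gives the lemma.

\section{Proof of Lemma~\ref{lem:tangent}}\label{app:tangent}

The function $\Lambda$ is even and continuous on $[-1,1]$. Let $u\in(0,1)$
and $\tau=\tanh\xi(u)$. Differentiating \eqref{eq:dual} gives
$F'(u)+2h'(u)=-2\xi(u)$. By \eqref{eq:u}, it follows that
$\Lambda'(u)=s\artanh u-\artanh(\gamma\tau)$, and that
\begin{equation}
\frac{\Lambda'(u)}u=s\,\frac{\artanh u}u
-\frac1{1-\gamma}\cdot\frac{(1-\gamma\tau^2)\artanh(\gamma\tau)}\tau.
\label{eq:slope}
\end{equation}
The first term increases with $u$. Also $\tau$ increases with $u$, and
\[
\frac{(1-\gamma\tau^2)\artanh(\gamma\tau)}\tau
=\gamma-\sum_{k\ge1}\gamma^{2k}\Big(\frac1{2k-1}-\frac\gamma{2k+1}\Big)\tau^{2k}
\]
decreases with $\tau$. So $\Lambda'(u)/u$ is increasing, which means that
$\Lambda$ is convex in $u^2$. It therefore lies above its tangent at
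$u^2=\rho$, whose slope is $\ell:=\Lambda'(\theta)/(2\theta)$. Finally,
$\artanh(\gamma\tau)\le\lambda=s\artanh\theta^2<s\artanh\theta$, so $\ell>0$.

\section{Proof of Lemma~\ref{lem:G}}\label{app:G}

Write $\phi=\phi(t(z))$, $\psi=\psi(t(z))$, $\eta:=\artanh t(z)$, and
$\zeta:=\artanh m(z)$. Differentiating $z\phi=\CW$ in $z$, and using
$\phi=t\eta-\psi$, we find
\[
t'=-\frac\phi{z\eta}<0,\qquad m'=\frac\psi\eta>0,\qquad
m''=-\frac{\phi^2}{z\eta^3(1-t^2)}.
\]
At $z=\eb$ we have $t=c$, $m=\theta$, $\eta=2\zeta$, and $\psi=2\beta$. Hence
$G(\eb)=0$, and $G'=\zeta m'-\beta$ also vanishes at $\eb$. Next,
$G''=(m')^2/(1-m^2)+\zeta m''$, and substituting $z=m/t$ gives
\begin{equation}
\frac{m\eta^2}\zeta\,G''
=\psi^2\,\frac{\sinh2\zeta}{2\zeta}-\phi^2\cosh\eta\,\frac{\sinh\eta}\eta.
\label{eq:G2}
\end{equation}
Let $z>\eb$. As $m$ increases and $t$ decreases, $2\zeta>\eta$, and so
$\frac{\sinh2\zeta}{2\zeta}>\frac{\sinh\eta}\eta$. Since
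$\epsilon\ge\epsilon_0$, we have $t\le c\le t_0$. Then \eqref{eq:cross} gives
$r(t)\le1$, that is, $\phi^2\cosh\eta\le\psi^2$. Thus $G''>0$ on $(\eb,1]$,
and the lemma follows.

\end{document}
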